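\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Bin}{Bin}

\title{Linear Lower Bounds for Fair Best Responses in Symmetric Two-Action Games on Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical game, the payoff of an agent depends only on its own action and those of its neighbors. Hirvonen, Schmid, Chatterjee and Schmid considered bounded-degree games whose Nash equilibria cannot be computed in $O(\log^* n)$ distributed rounds. They proved that fair best responses then need $\Omega(\log n)$ rounds from a constant initial profile and $\Omega(\log\log n)$ rounds from a random one. We raise both bounds to $\Omega(n)$ for every such game that is symmetric, has two actions, and is played on the $d$-regular networks for a constant $d\ge3$. The order of play is worst-case and may depend on the initial profile. The bound is optimal: each of these games either takes $\Theta(n)$ rounds or fails to converge on some networks. In particular, the minority game on 3-regular networks takes $\Theta(n)$ rounds from a random profile. For the minority game with a larger constant maximum degree and fixed tie-breaking, we obtain the linear bound with a single order of play chosen in advance. Finally, we show that some restriction on the game is necessary, by giving a game with finitely many actions that attains both of the earlier bounds.
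\end{abstract}

\section{Introduction}

Graphical games~\cite{KLS} describe agents who interact along the edges of a network. The simplest way for such agents to look for an equilibrium is to take turns playing best responses. If everyone gets one turn per round, how many rounds does this take? The question is most informative when play starts from a constant or a random profile, since slow convergence can then not be blamed on a carefully prepared start.

Hirvonen, Schmid, Chatterjee and Schmid~\cite{HSCS} approached the question through distributed computing. They showed that the LOCAL model can simulate best responses. Hence a game whose equilibria are not computable in $O(\log^* n)$ rounds needs $\Omega(\log n)$ rounds of play from a constant profile and $\Omega(\log\log n)$ rounds from a random one. Their principal example is the minority game, whose equilibria are the locally optimal cuts and are hard in this sense~\cite{BHLOS}. Balliu et al.~\cite{Pot} later gave an $O(\log^6 n)$-round randomized algorithm for locally optimal cuts, and for all local potential problems of bounded degree. For these games, no distributed lower bound can therefore yield more than a polylogarithmic bound on best responses.

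Other work studies the dynamics directly. From a hand-picked profile, improving moves can form a cascade of linear length~\cite[Section 1.1]{Pot}. Papp and Wattenhofer~\cite{PW} proved that majority and minority processes can make $\Omega(n^2)$ individual switches from a random profile. Their networks have degrees that grow with $n$, and their scheduler need not be fair. On networks of bounded degree there are only $O(n)$ switches, and the issue is whether they can be spread over many rounds. Benjamini, Zakharov and Zhukovskii~\cite{BZZ} showed that synchronous majority dynamics on a perfect cubic tree takes logarithmic time from a random profile. Two-action games have also been classified by the centralized complexity of their equilibria~\cite{GN,Gil}.

This paper gives a classification of the symmetric two-action games on $d$-regular networks, for every constant $d\ge3$. If the equilibria of such a game are not computable in $O(\log^* n)$ rounds, then best responses either take $\Theta(n)$ rounds or may never converge. This holds from constant and from uniformly random profiles (Section~\ref{sec:class}). On this class of games it improves the two bounds of~\cite{HSCS} exponentially and doubly exponentially. As in~\cite{HSCS}, convergence time is a maximum over orders of play, so the order may depend on the initial profile. We then show that this dependence can be removed for the minority game with fixed tie-breaking, on irregular networks of a large constant maximum degree (Section~\ref{sec:fixed}).

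The linear bound does not extend to all graphical games, and neither does any other improvement. We give a game with finitely many actions and agent-dependent utilities whose equilibria are hard, and in which best responses take $\Theta(\log n)$ rounds from a constant profile and $\Theta(\log\log n)$ rounds from a random one (Section~\ref{sec:sharp}).

Two ideas in our lower bounds come from Papp and Wattenhofer~\cite{PW}. They use a binary tree to steer a node to a chosen color, and they use control nodes to impose a slow configuration and then release it. They remove errors using nodes of at least logarithmic degree, and their scheduler can leave a node unplayed for as long as it likes. We have neither option. We build constant-size control gadgets that remain stable under fair play, and we route a cascade around the gadgets that fail.

\section{Model}

We first fix the dynamics and then recall the result that we improve.

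\subsection{Graphical games}

A \emph{network} is a finite simple graph on $n$ nodes, not necessarily connected, with maximum degree bounded by a constant. Each node is an agent with a finite set of actions. Its utility depends on its own action and those of its neighbors. A profile is a (pure) \emph{Nash equilibrium} if no agent can strictly gain by changing its action.

We use the fair best responses of~\cite{HSCS}. In each \emph{round} every agent plays exactly once, one agent at a time. It chooses a best response to the current actions of its neighbors, breaking ties by a fixed order on the actions. A \emph{schedule} specifies the order of play in every round. A run \emph{converges in $t$ rounds} if the profile is a Nash equilibrium at the end of round $t$ and of every later round. Without ties, this is the same as reaching an equilibrium within $t$ rounds.

The \emph{convergence time} from a profile is the supremum, over all schedules, of the least such $t$. A \emph{constant profile} gives all agents the same action. A \emph{random profile} gives them independent uniform actions.

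In a \emph{symmetric two-action game of degree $d$}, the network is an arbitrary $d$-regular graph and the actions are $0$ and $1$. All agents have the same utility $U(a,k)$, where $a$ is their own action and $k$ is the number of neighbors playing $1$. We name the actions so that ties go to $0$. The best response is then given by the \emph{pattern} $f\colon\{0,\dots,d\}\to\{0,1\}$, where $f(k)=1$ if and only if $U(1,k)>U(0,k)$. In particular,
\begin{equation}\label{eq:strict}
\text{a profile in which some agent plays $0$ and has best response $1$ is not an equilibrium.}
\end{equation}
The \emph{threshold pattern} $f_\theta$ is defined by $f_\theta(k)=1$ if and only if $k<\theta$.

\subsection{Distributed complexity and best responses}

In the LOCAL model~\cite{Lin}, nodes have unique identifiers or private random bits, and they exchange messages of unbounded size with their neighbors in synchronous rounds. To \emph{compute an equilibrium}, each node must output its own action in some Nash equilibrium. We call a game \emph{hard} if this cannot be done deterministically in $O(\log^* n)$ rounds.

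\begin{theorem}[Hirvonen et al.~\cite{HSCS}]\label{thm:old}
If best responses converge in $T(n)$ rounds from a constant profile, then an equilibrium can be computed deterministically in $O(\log^* n+T(n))$ LOCAL rounds. If they converge in $T(n)$ rounds with high probability from a random profile, the same holds for randomized algorithms. Consequently, in a hard game they need $\Omega(\log n)$ rounds from a constant profile and $\Omega(\log\log n)$ rounds from a random profile.
\end{theorem}

\section{Convergence time of symmetric two-action games}\label{sec:class}

Our main result reads the convergence time of a hard game off its pattern.

\begin{theorem}[classification]\label{thm:main}
Fix $d\ge3$ and a symmetric two-action game of degree $d$ with pattern $f$. Exactly one of the following cases applies.
\begin{enumerate}
\item $f(0)=0$, or $f(d)=1$, or $f\in\{f_1,f_d\}$. Then the game is not hard.
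\item $f=f_\theta$ with $2\le\theta\le d-1$. Then every run converges in $3dn$ rounds. There are connected bipartite $d$-regular networks, of girth at least any prescribed constant, on which the convergence time is $\Omega(n)$.
\item $f(0)=1$, $f(d)=0$, and $f$ is not monotone. Then there are (disconnected) $d$-regular networks on which the convergence time is infinite.
\end{enumerate}
The networks in cases 2 and 3 exist whenever $n$ is a sufficiently large multiple of a suitable constant. The lower bounds hold from both constant profiles, and with probability $1-e^{-\Omega(n)}$ from a random profile.
\end{theorem}

A hard game falls under case 2 or case 3, which gives the following strengthening of the lower bounds in Theorem~\ref{thm:old}.

\begin{corollary}\label{cor:main}
In every hard symmetric two-action game of degree $d\ge3$, best responses need $\Omega(n)$ rounds on worst-case networks, both from a constant profile and, with probability $1-e^{-\Omega(n)}$, from a random profile.
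\end{corollary}

We give two examples and then treat threshold and non-monotone patterns in turn.

\subsection{Public goods and minority games}

Suppose that producing a good costs $c\in(0,1)$, and that an agent gains one unit for each producer in its closed neighborhood, up to $\theta$ units. The pattern is $f_\theta$. For $\theta=1$ this is the best-shot public goods game, which converges in two rounds~\cite{HSCS}. For $\theta=2$ the convergence time is already $\Theta(n)$, for every $d\ge3$.

In the minority game each agent wants to differ from as many neighbors as possible. Its pattern is $f_{\lceil d/2\rceil}$. It therefore takes $\Theta(n)$ rounds from constant and from random profiles for every $d\ge3$, including on 3-regular networks of any prescribed constant girth.

\subsection{Threshold patterns}\label{ssec:threshold}

Let $f=f_\theta$ with $2\le\theta\le d-1$, and consider a bipartite $d$-regular network with sides $A$ and $B$. A node has \emph{sign} $+$ if it is in $A$ and plays $1$, or is in $B$ and plays $0$. Otherwise it has sign $-$. A node $x$ responds with sign $s$ if and only if at least $r_s(x)$ of its neighbors have sign $s$, where
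\[
r_+(x)=\begin{cases}d-\theta+1&x\in A,\\ \theta&x\in B,\end{cases}
\qquad r_-(x)=d+1-r_+(x).
\]
All these thresholds lie between $2$ and $d-1$. Hence
\begin{equation}\label{eq:follow}
\text{a node with at least $d-1$ neighbors of sign $s$ responds with sign $s$.}
\end{equation}
A random profile has independent uniform signs. A constant profile gives one sign to $A$ and the other to $B$.

An \emph{anchor} is obtained from a connected bipartite $d$-regular graph by deleting one edge $uv$. It is connected, since regular bipartite graphs of degree at least two have no bridges. We call $u$ its \emph{port} and $v$ its \emph{spare}. In a network, each of them gets one neighbor outside the anchor.

An initial profile of an anchor is \emph{programmable} if for every pair of signs $(s,s')$ there is a schedule of the anchor's nodes, with a marked pause in round 1, that has the following effect whatever the two outside neighbors do:
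\begin{itemize}
\item during the pause, the port has sign $s$;
\item once the anchor's nodes have played in round 2, the port has sign $s'$ forever.
\end{itemize}

\begin{lemma}\label{lem:anchor}
For all $\varepsilon>0$ and $g$, and for either side, there is an anchor with its port on that side, obtained from a graph of girth at least $g$, with the following property. Both constant profiles are programmable, and a random profile is programmable with probability at least $1-\varepsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:anchor}. Since a small constant fraction of the anchors may fail, we need a graph in which long paths survive faults. Such graphs go back to Alon and Chung~\cite{AC}. The cubic version below is proved in Appendix~\ref{app:graphs}.

\begin{lemma}\label{lem:path}
There is $\gamma>0$ such that for every $g$ and all sufficiently large even $M$, some connected 3-regular graph $H$ on $M$ nodes has girth at least $g$ and still contains a path on at least $\gamma M$ nodes after any $M/8$ or fewer edges are deleted.
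\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case 2]
The upper bound is the usual potential argument for threshold rules (cf.~\cite{GO}). For a profile $(a_v)$ let
\[
\Phi=\Bigl(\theta-\frac12\Bigr)\sum_v a_v-\sum_{uv\in E}a_ua_v .
\]
Every change of action increases $\Phi$ by at least $1/2$, and $-dn/2\le\Phi\le dn$. So there are at most $3dn$ changes. A round without a change starts from a fixed point, which is an equilibrium.

\emph{The network.} Take $H$ from Lemma~\ref{lem:path}. Call its nodes \emph{junctions} and put them on side $A$. Subdivide each edge by a path of 11 new nodes, called a \emph{wire}. Join every wire node to the ports of $d-2$ new anchors, and every junction to the ports of $d-3$ new anchors. We use Lemma~\ref{lem:anchor} with $\varepsilon=1/(4000d)$ and with each port on the appropriate side.

Now only the spares have degree less than $d$. Take a second copy of the whole graph with the sides exchanged, and join each spare to its copy. The result is connected, bipartite and $d$-regular. Its girth is at least $g$, and its size $n$ is a fixed multiple of $M/2$. We work in the first copy only.

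\emph{Avoiding faults.} A \emph{part} is a junction or a wire, together with its anchors. A part is \emph{faulty} if the initial profile of one of its anchors is not programmable, or if it is a wire whose 11 nodes all start with the same sign. Under a constant profile no part is faulty. Under a random profile the $5M/2$ parts are faulty independently, each with probability at most $11d\varepsilon+2^{-10}<1/240$. By a Chernoff bound, at most $M/48$ parts are faulty with probability $1-e^{-\Omega(n)}$. Assume that this is so.

Mark each junction that is faulty or is incident to a faulty wire. At most $M/24$ junctions are marked, and at most $M/8$ edges of $H$ meet them. By Lemma~\ref{lem:path}, $H$ has a path $v_1,\dots,v_L$ of unmarked junctions with $L\ge\gamma M$. Let $P$ be its subdivision. Call the wires that are incident to some $v_i$ but do not lie on $P$ \emph{side wires}. There are two at each end of $P$ and one at each inner junction.

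\emph{Programming the anchors.} The anchors of the side wires, of $v_1$ and of $v_L$ get the program $(+,+)$. Let $x$ be an inner node of $P$. If $x$ is a wire node, then $r_+(x)-1$ of its anchors get the program $(-,+)$. If $x$ is a junction, then $r_+(x)-2$ of them do. Its other anchors get $(-,-)$. This is possible because $2\le r_+(x)\le d-1$.

\emph{Round 1.} Run the programmed anchors up to their pauses. Consider a side wire or a wire of $P$. All ports attached to it show the same sign $s$, and one of its nodes has sign $s$. Let the other nodes of the wire play in order of increasing distance from this node, and let this node play last. By~\eqref{eq:follow}, the whole wire takes sign $s$.

Next let $v_1,\dots,v_L$ play. Again by~\eqref{eq:follow}, $v_1$ and $v_L$ take sign $+$ and the others take sign $-$. Finish the round of the programmed anchors, and let all remaining nodes play.

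\emph{Later rounds.} The programmed anchors always play first, so all other nodes see their ports with the final signs. By~\eqref{eq:follow}, the side wires, $v_1$ and $v_L$ keep sign $+$. Every inner node $x$ of $P$ then has exactly $r_+(x)-1$ neighbors of sign $+$ outside $P$. Thus $x$ responds with $+$ if and only if one of its two neighbors on $P$ has sign $+$.

After round 1, the nodes of sign $-$ on $P$ form an interval $I$ of $\Omega(n)$ nodes. While $|I|\ge5$, we schedule a round as follows. After the anchors, the inner nodes of $I$ play and do not change. Then the two ends of $I$ play and become $+$. There is one exception: if the second node of $I$ lies in $B$, it plays just after the first and also becomes $+$. All remaining nodes play last, and those on $P$ keep sign $+$.

The interval loses at most three nodes per round. At the end of the round its first node lies in $A$, has sign $-$, and has a neighbor of sign $+$ on $P$. That node plays $0$ and has best response $1$. By~\eqref{eq:strict}, the run is out of equilibrium for $\Omega(n)$ rounds.
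\end{proof}

\subsection{The remaining patterns}

\begin{proof}[Proof of Theorem~\ref{thm:main}, cases 1 and 3]
A monotone pattern with $f(0)=1$ and $f(d)=0$ equals $f_\theta$ for some $1\le\theta\le d$. So the three cases partition the patterns.

If $f(0)=0$ or $f(d)=1$, a constant profile is an equilibrium. For $f_1$, we get an equilibrium by letting exactly the nodes of a maximal independent set play $1$. For $f_d$, we let exactly these nodes play $0$. Such a set can be computed in $O(\log^* n)$ rounds~\cite{Lin}. This proves case 1.

In case 3 there are $i\in\{1,\dots,d-2\}$ and $j\in\{0,\dots,d-1\}$ with
\[
f(i)=0,\quad f(i+1)=1,\qquad f(j)=1,\quad f(j+1)=0 .
\]
We first build a $d$-regular multigraph on which simultaneous updates have period four. A \emph{core} has four nodes $x,\bar x,y,\bar y$ with edges $xy$ and $\bar x\bar y$, and $2(d-1)$ \emph{static} nodes, each carrying a value $0$ or $1$. Half of the static nodes are adjacent to both $x$ and $\bar x$, and exactly $i$ of these have value $1$. The others are adjacent to both $y$ and $\bar y$, and exactly $j$ of these have value $1$.

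A static core node of value $a$ has $d-2$ free half-edges. Of these, $i+a-1$ ask for a neighbor of value $1$ and the rest ask for value $0$. We may also add \emph{plain} static nodes. A plain node of value $a$ has $d$ half-edges, of which $i+a$ ask for $1$ and the rest ask for $0$.

Consider the number of half-edges at 0-nodes that ask for $1$, minus the number at 1-nodes that ask for $0$. A plain 0-node raises this difference by $i\ge1$, and a plain 1-node lowers it by $d-i-1\ge1$. Starting with $i(d-i-1)$ cores, we can therefore make it zero. After doubling the collection, we can pair all half-edges as requested. Loops count twice.

Let $z_0$ give the static nodes their values, with $x=y=0$ and $\bar x=\bar y=1$ in every core. Let $z_{t+1}$ arise from $z_t$ by updating all nodes simultaneously. By induction, $\bar x=1-x$ and $\bar y=1-y$ at all times, a static node of value $a$ sees $i+a$ ones and keeps its value, and
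\[
x_{t+1}=f(i+y_t)=y_t,\qquad y_{t+1}=f(j+x_t)=1-x_t .
\]
Hence $x_{t+2}=1-x_t$.

Take the bipartite double cover of the multigraph and properly color its edges with the elements of $\mathbb Z_d$. Replace each node $u$ by the nodes $(u,h)$, $h\in\mathbb Z_d$. Replace each edge of color $c$ from $u$ on the first side to $v$ on the second by the edges joining $(u,h)$ to $(v,h+c)$. This gives a simple bipartite $d$-regular network $N_0$ with sides $A$ and $B$. If one side plays according to $z_t$ and all nodes of the other side respond, they play according to $z_{t+1}$.

Start $N_0$ from a constant profile. Since $f(0)=1$ and $f(d)=0$, a node that plays before all its neighbors changes its action. In round 1, first play the nodes of $A$ that disagree with $z_0$, then $B$, then the rest of $A$. Now $B$ follows $z_1$. In each later round play $A$ and then $B$. After round $t\ge2$, side $A$ follows $z_{2t-2}$ and its best responses follow $z_{2t}$. So the copies of $x$ or of $\bar x$ in $A$ play $0$ and have best response $1$. By~\eqref{eq:strict}, the run never converges.

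Finally, take $n/|V(N_0)|$ disjoint copies of $N_0$. With probability $1-e^{-\Omega(n)}$, a random profile is constant on one of them.
\end{proof}

\section{The minority game with a fixed order of play}\label{sec:fixed}

The schedules in Section~\ref{ssec:threshold} depend on the initial profile. We now show that the minority game can be just as slow under an order chosen in advance. In this section the actions are $\pm1$, and by symmetry ties go to $+1$. An agent thus plays $-1$ exactly when the actions of its neighbors have a positive sum.

\begin{theorem}\label{thm:fixed}
There is a constant $\Delta$ such that for infinitely many $n$ there are a connected $n$-node network of maximum degree at most $\Delta$ and an order of its nodes with the following property. If the minority game starts from a random profile and this order is used in every round, then with probability $1-e^{-\Omega(n/\log n)}$ it does not converge in $n/10$ rounds.
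\end{theorem}

This is optimal up to a constant factor, since every change of action increases twice the size of the cut plus the number of agents playing $+1$.

We can no longer route around faults, so we correct all of them, using expanders in the manner of Sipser and Spielman~\cite{SS}. A cascade through $O(\log n)$ large blocks acts as a timer. It holds a long path in place until the errors are gone and then releases it.

\subsection{Constructing the network}

Let $D=2^{22}$, let $k$ be large and even, and put $w=2^k$, $\ell=2k$ and $\sigma_i=(-1)^i$. A \emph{block} is an independent set of $w$ nodes. A \emph{link of weight} $c\in\{1,2,4\}$ is a $cD$-regular bipartite graph between two blocks whose biadjacency matrix has second singular value at most $2\sqrt{cD}$. Links exist: every regular bipartite Ramanujan graph of degree at least 3 has a Ramanujan 2-lift~\cite{MSS}, and we can start from $K_{cD,cD}$.

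\begin{lemma}\label{lem:mix}
Consider a link of weight $c$ between blocks $X$ and $Y$, and let $z\in\mathbb R^Y$ have mean $\mu$. For all but at most $6400\|z\|_2^2/D$ nodes of $X$, the sum of $z$ over their neighbors in $Y$ is within $D/20$ of $cD\mu$.
\end{lemma}

\begin{proof}
The squared deviations sum to at most $4cD\|z-\mu\mathbf 1\|_2^2\le16D\|z\|_2^2$.
\end{proof}

The network has three ingredients.
\begin{enumerate}
\item There are blocks $S$, $F_1,\dots,F_\ell$, $R_1,\dots,R_\ell$, and one block with two names, $F_0=R_0$. Link $S$ to $F_0$ with weight 1. For $1\le i\le\ell$, link $F_{i-1}$ to $F_i$ with weight 1 and $R_{i-1}$ to $R_i$ with weight 4. Link $F_i$ to $R_i$ with weight 1 for $1\le i<\ell$, and with weight 2 for $i=\ell$. Every block has at most three links.
\item Each node of $S$ has $J$ pendant paths of length two, each consisting of a \emph{middle node} and a leaf. The constant $J>D$ is chosen so that a sum of $J$ independent uniform signs exceeds $D$ with probability at least $0.4$.
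\item There is a path $p_1,\dots,p_m$ with $m=kw/2$. Each $p_j$ has two neighbors in the blocks $F_i$. It has one neighbor in the blocks $R_i$, except that $p_1$ has two and $p_m$ has none. These neighbors lie in blocks with $1\le i\le k$ and $\sigma_i=-\sigma_j$. There are enough block nodes to use each at most once.
\end{enumerate}
The degrees are bounded, and $n=(4k+2+2J)w+m\le10m$ for large $k$. The order of play is: middle nodes, leaves, $S$, $F_0,\dots,F_\ell$, $R_1,\dots,R_\ell$, and $p_1,\dots,p_m$.

\subsection{Analyzing the dynamics}

We give each block other than $S$ a \emph{target} in each round. For $i\ge0$, the target of $R_i$ is always $\sigma_i$. For $i\ge1$, the target of $F_i$ is $\sigma_i$ in rounds $1,\dots,\ell-i+1$ and $-\sigma_i$ afterwards. An \emph{error} is a node whose action differs from its block's target in the round in which it last played.

\begin{lemma}\label{lem:errors}
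With probability $1-e^{-\Omega(w)}$, for every $t\ge1$, each block other than $S$ has at most $2^{1-t}w/200$ errors after it plays in round $t$.
\end{lemma}

\begin{proof}
Consider a node of $S$ in round 1. If it starts with $-1$, all its middle nodes play $+1$. If it starts with $+1$, each middle node plays the opposite of its leaf's initial action. So its middle nodes sum to more than $D$ with probability at least $0.7$, independently over $S$, and in that case it plays $-1$. By Hoeffding's inequality, the following holds with probability $1-e^{-\Omega(w)}$: the mean action of $S$ after its first play is at most $-1/3$, and every other block has initial mean in $[-0.01,0.01]$. The rest of the argument is deterministic.

We follow the blocks in their order of play in round 1. Apply Lemma~\ref{lem:mix} to the actions in the linked blocks. All but $19200w/D\le w/200$ nodes see a sum within $0.15D+1$ of $D\sum c\mu$. Here the sum runs over the links, and the $1$ accounts for a possible path neighbor. By induction, the product of $\sum c\mu$ and the target is at most
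\[
-\tfrac13+0.05\ \text{ for }F_0,\qquad -0.99+0.03\ \text{ for }F_i,\qquad -3.96+2+0.04\ \text{ for }R_i\qquad(i\ge1).
\]
Each is below $-0.16$, so all but $w/200$ nodes play the target.

Now let $t\ge2$. We claim that when a block plays, the links to blocks whose latest target is opposite to its own outweigh its other links by at least 1. We count the link to $S$ among the other links.
\begin{itemize}
\item For $R_i$, $i\ge0$, the weights are at least 4 against at most 2.
\item For $F_\ell$, the link to $R_\ell$ gives 2 against at most 1.
\item For $F_i$ with $1\le i<\ell$ and $t\le\ell-i+1$, the blocks $F_{i-1}$ and $F_{i+1}$ still have their first targets. This gives 2 against 1.
\item For $F_i$ with $1\le i<\ell$ and $t\ge\ell-i+2$, the block $F_{i+1}$ changed its target by round $t-1$. Together with $R_i$ it gives 2 against at most 1.
\end{itemize}
Suppose that every block other than $S$ has at most $\eta w$ errors, where $\eta\le1/200$. Apply Lemma~\ref{lem:mix} to the indicator vectors of the errors. In the block that plays next, all but $19200\eta w/D\le\eta w/2$ nodes have at most $0.07D$ erroneous neighbors in each link. Errors and a path neighbor move the sum at such a node by at most $0.42D+1<D$, so it plays the target. Thus the bound on the errors halves in every round.
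\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Assume the conclusion of Lemma~\ref{lem:errors}, and note that $w=\Theta(n/\log n)$. From round $k+1$ on, there are no errors when the path plays. Call $p_j$ \emph{intact} if it plays $\sigma_j$.

In round $k+1$ the blocks $F_1,\dots,F_k$ still have their first targets. All block neighbors of $p_j$ therefore play $-\sigma_j$, and they outnumber its path neighbors. So the whole path becomes intact.

For $j<m$, the node $p_j$ has five neighbors, and three of them lie on the path or in the blocks $R_i$. Hence it stays intact whenever its path neighbors are intact. Since $p_j$ plays before $p_{j+1}$, induction shows that $p_1,\dots,p_{m-t}$ are intact after round $k+1+t$.

Consider the end of any round $t$ with $2k+1\le t\le m$. The node $p_1$ is intact. All of $F_1,\dots,F_k$ have changed their targets, so the two neighbors of each $p_j$ in these blocks play $\sigma_j$. The node $p_m$ has degree three and is therefore not intact. So for some $j$, the node $p_j$ is intact and $p_{j+1}$ is not. Then $p_j$ agrees with at least three of its five neighbors, and the profile is not an equilibrium.
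\end{proof}

\section{Tightness of the bounds for general games}\label{sec:sharp}

Corollary~\ref{cor:main} restricts the game, whereas Theorem~\ref{thm:old} does not. In this section we show that hardness alone implies nothing stronger than the bounds of Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:sharp}
There is a hard family of graphical games on 12-regular networks, with action sets of bounded size and agent-dependent utilities, in which best responses converge under every schedule
\begin{enumerate}
\item in $O(\log n)$ rounds from every profile, and
\item in $O(\log\log n)$ rounds from a random profile, with probability at least $1-1/n$.
\end{enumerate}
For this family, the worst-case convergence time is $\Theta(\log n)$ from a constant profile and $\Theta(\log\log n)$ from a random profile.
\end{theorem}

\subsection{Constructing the orientation game}

An orientation is \emph{sinkless} if every node has an outgoing edge. For each constant $\Delta\ge3$, computing one on $\Delta$-regular graphs with a given proper $\Delta$-edge coloring takes $\Omega(\log\log n)$ randomized and $\Omega(\log n)$ deterministic LOCAL rounds~\cite{Brandt,CKP}. Ghaffari and Su~\cite{GS} match the randomized bound by letting random choices settle all but small components. We use the same idea. The additional task is to search for a spare edge with constant memory, from an arbitrary state, under any fair schedule. For related work on self-stabilization in weak models, see~\cite{BEL}.

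Let $H$ be an 11-regular graph with a proper 11-edge coloring and an arbitrary reference orientation. Call three color classes \emph{red} and the other eight \emph{blue}. Let $K=20$. A \emph{state} of a node consists of a counter in $\{0,\dots,K\}$ and one bit for each incident edge.

The states define an orientation. A red edge is reversed, relative to the reference, if its two bits differ. A blue edge is reversed if the bit at its reference tail is $1$.

A node is \emph{loud} if its counter is $K$. A red edge is \emph{requested} if it points to a loud node. A node is \emph{hungry} if it has no outgoing edge, or has exactly one and that edge is requested. A \emph{step} of node $v$ applies the first of the following rules that is applicable, if there is one.
\begin{enumerate}
\item If $v$ is hungry, it replaces its counter $c$ by $\min(c+1,K)$.
\item If its counter is positive, it resets the counter to $0$.
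\item If it has a requested outgoing edge, it \emph{gives away} the one of smallest color by flipping its own bit for that edge.
\end{enumerate}
The counter makes requests spread more slowly than their cancellations.

A best response cannot read the agent's own action, so we represent $v$ by two agents $x_v$ and $y_v$ whose actions are states. Agent $x_v$ is adjacent to $y_v$ and to $y_u$ for every neighbor $u$ of $v$. We regard the action of $y_v$ as the current state of $v$. Agent $x_v$ has utility $1$ if its action is the result of a step of $v$ from the current states. Agent $y_v$ has utility $1$ if its action equals that of $x_v$. All other utilities are $0$. Best responses are unique, and the equilibria correspond to the assignments of states that no step changes.

\subsection{Proving the properties of the orientation game}

Steps do not change blue bits. So once $x_v$ or $y_v$ has played, both agents hold the same blue bits forever, namely the initial bits of one of them. Call a node \emph{exposed} if it has no outgoing blue edge after round 1.

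\begin{lemma}\label{lem:orient}
Let $\lambda\ge2$. If every set of exposed nodes that is connected by red edges has at most $\lambda$ nodes, then the run converges in $O(\log\lambda)$ rounds.
\end{lemma}

The proof is in Appendix~\ref{app:orient}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In an equilibrium, every hungry node is loud and every node with a requested outgoing edge is hungry. Suppose that there is a sink, and let $X$ be the set of nodes with a directed red path to it. By induction along these paths, all nodes of $X$ are hungry. Each has at most one outgoing edge and at least two incoming red edges, and the latter come from $X$. Counting edges gives a contradiction.

Every equilibrium therefore yields a sinkless orientation. The nodes of $H$ can choose a reference orientation in one round and simulate the network of the game. So the family is hard, and the lower bounds for sinkless orientation give the lower bounds on convergence through Theorem~\ref{thm:old}.

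The first upper bound is Lemma~\ref{lem:orient} with $\lambda=n$. For the second, note that the bit deciding a blue edge has two independent initial copies. Call a node a \emph{candidate} if each of its blue edges points to it according to at least one copy. Under every schedule, all exposed nodes are candidates.

Fix a set $X$ of $j$ nodes. A blue edge with one end in $X$ meets the requirement at that end with probability $3/4$. A blue edge with both ends in $X$ meets both requirements with probability $1/2<(3/4)^2$. Hence $X$ consists of candidates with probability at most $(3/4)^{8j}$. There are at most $n9^j$ red-connected sets of size $j$, since each is traced by a red walk of length $2(j-1)$. As $9(3/4)^8<0.91$, a union bound allows $\lambda=O(\log n)$ with probability at least $1-1/n$.
\end{proof}

\section{Conclusion}

For general graphical games, the lower bounds that follow from distributed hardness are exactly right. For symmetric two-action games on regular networks, the same hypothesis forces linear convergence time or non-convergence. In the minority game, best responses from a random profile can need linearly many rounds, although a distributed algorithm finds an equilibrium in polylogarithmically many.

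Our bounds concern worst-case networks and orders of play. The networks are not trees, and their girth is an arbitrary constant. Theorem~\ref{thm:fixed} also uses a large degree and the bias created by tie-breaking. We leave open whether a fixed order can force linear time on 3-regular networks, and what happens when the order of play is itself random.

\begin{thebibliography}{99}
\small
\bibitem{AC} N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Math.} 72, 1988.
\bibitem{Pot} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.
\bibitem{BHLOS} A. Balliu, J. Hirvonen, C. Lenzen, D. Olivetti, and J. Suomela. Locality of not-so-weak coloring. SIROCCO 2019.
\bibitem{BPP} J. Balogh, Y. Peres, and G. Pete. Bootstrap percolation on infinite trees and non-amenable groups. \emph{Combin. Probab. Comput.} 15, 2006.
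\bibitem{BZZ} I. Benjamini, G. Zakharov, and M. Zhukovskii. Majority dynamics on finite trees. arXiv:2507.04714.
\bibitem{Brandt} S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempi\"ainen, J. Rybicki, J. Suomela, and J. Uitto. A lower bound for the distributed Lov\'asz local lemma. STOC 2016.
\bibitem{BEL} L. Brinker, Y. Emek, and O. Louidor. Self-stabilizing algorithms in the uniform port model. arXiv:2607.08244.
\bibitem{CKP} Y.-J. Chang, T. Kopelowitz, and S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{GS} M. Ghaffari and H.-H. Su. Distributed degree splitting, edge coloring, and orientations. SODA 2017.
\bibitem{Gil} M. Gilboa. A characterization of complexity in public goods games. arXiv:2301.11580.
\bibitem{GN} M. Gilboa and N. Nisan. Complexity of public goods games on graphs. arXiv:2207.04238.
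\bibitem{GO} E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Math.} 30, 1980.
\bibitem{HSCS} J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid. Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory. arXiv:2102.13457. See also: On the convergence time in graphical games: a locality-sensitive approach. OPODIS 2023.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{KLS} M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. UAI 2001.
\bibitem{Kri} M. Krivelevich. Finding and using expanders in locally sparse graphs. \emph{SIAM J. Discrete Math.} 32, 2018.
\bibitem{Lin} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{MSS} A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182, 2015.
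\bibitem{PW} P. A. Papp and R. Wattenhofer. Stabilization bounds for influence propagation from a random initial state. arXiv:2107.02076.
\bibitem{SS} M. Sipser and D. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{Wor} N. Wormald. Models of random regular graphs. \emph{Surveys in Combinatorics}, 1999.
\end{thebibliography}

\appendix

\section{Graph constructions for Section~\ref{sec:class}}\label{app:graphs}

Call a graph on $M$ nodes \emph{$\beta$-sparse} if every set $X$ of at most $\beta M$ nodes spans at most $\frac54|X|$ edges.

\begin{lemma}\label{lem:sparse}
For each $d\ge3$ there is $\beta\in(0,1)$ such that the following holds for every $g$. Connected $\beta$-sparse $d$-regular graphs of girth at least $g$ exist on every sufficiently large even number of nodes. There is also a bipartite graph with these properties.
\end{lemma}

\begin{proof}
We use three standard facts about a uniformly random $d$-regular graph on $M$ nodes. First, for some $\beta_0=\beta_0(d)\in(0,1)$, with probability $1-o(1)$ every set $X$ of at most $\beta_0M$ nodes has at least $(d-\frac52)|X|$ edges leaving it~\cite[Theorem 4.16]{HLW}. This is $\beta_0$-sparsity. Second, the graph is connected with probability $1-o(1)$. Third, its girth is at least $g$ with probability bounded away from zero. For the last two facts see~\cite{Wor}. This proves the first claim, and we put $\beta=\beta_0/2$.

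For the second, take a component of the bipartite double cover, which has girth at least $g$. For a set $X$ in the cover, let $X'$ be its projection and let $X''$ be the set of nodes with both copies in $X$. Then $|X|=|X'|+|X''|$, and the numbers of spanned edges satisfy $e(X)\le e(X')+e(X'')$. So the component is $\beta$-sparse.
\end{proof}

The next proof is a standard use of local sparsity; compare~\cite{Kri}.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Take $H$ from Lemma~\ref{lem:sparse} with $d=3$. After the deletions, at least $11M/8$ edges remain. Let $L$ be the number of nodes on a longest remaining path, and take a depth-first search forest of the remaining graph.

Let $X$ be the set of nodes whose subtree has more than $\beta M$ nodes. The lowest nodes of $X$ have disjoint subtrees, so there are at most $1/\beta$ of them. The set $X$ is the union of their paths to the roots, so $|X|\le L/\beta$. Every edge joins a node to one of its ancestors. Hence, after $X$ is removed, every component has at most $\beta M$ nodes. By sparsity,
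\[
\frac{11M}{8}\le\frac{5M}{4}+\frac{3L}{\beta},
\]
and so $L\ge\beta M/24$.
\end{proof}

\section{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

Consider an initial profile on a bipartite $d$-regular graph and an ordered pair $(x,y)$ of adjacent nodes. The pair is \emph{$(s,0)$-ready} if $x$ starts with sign $s$. It is \emph{$(s,k+1)$-ready} if $x$ starts with sign $s$, or if at least $r_s(x)$ of the pairs $(z,x)$ with $z\ne y$ are $(s,k)$-ready. Readiness is monotone in $k$. It expresses that $x$ can be brought to sign $s$ without help from $y$.

This is the recursion of bootstrap percolation on trees~\cite{BPP}, with thresholds that alternate between the sides. For $d=3$, the following lemma is the calculation in~\cite[Section 6.1]{PW}.

\begin{lemma}\label{lem:ready}
On the infinite $d$-regular tree with a random profile, the probability that a pair is $(s,k)$-ready tends to $1$ as $k\to\infty$, for both signs and both sides.
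\end{lemma}

\begin{proof}
Put $m=d-1$. The pair $(x,y)$ is not $(s,k+1)$-ready exactly when $x$ starts with $-s$ and at least $d-r_s(x)$ of the $m$ pairs below it are not $(s,k)$-ready. The number $d-r_s(x)$ is $\theta-1$ on one side and $d-\theta$ on the other. Call these two numbers $p\le q$, so that $p\ge1$ and $p+q=m$. The failure probabilities on the two sides decrease to limits $a,b\in[0,\frac12]$ with
\[
a=\tfrac12\Pr[\Bin(m,b)\ge p],\qquad b=\tfrac12\Pr[\Bin(m,a)\ge q].
\]
If one limit is zero, so is the other. Suppose that both are positive. Markov's inequality is then strict and gives $a<mb/(2p)$ and $b<ma/(2q)$. For $p=q$ this is a contradiction.

Let $p<q$. The derivative of $t\mapsto\Pr[\Bin(m,t)\ge q]$ is a positive multiple of $t^{q-1}(1-t)^p$. It is nondecreasing on $[0,\frac12]$, because $q-1\ge p$. By convexity,
\[
b\le a\Pr[\Bin(m,\tfrac12)\ge q]=a\Pr[\Bin(m,\tfrac12)\le p].
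\]
The last probability is at most $2p/m$. Indeed, it is at most $1/2$, which suffices if $p\ge m/4$. If $p<m/4$, symmetry and Chebyshev's inequality bound it by $\frac12\cdot\frac{m/4}{(m/4)^2}=2/m$. Thus $b\le2pa/m$, contradicting $a<mb/(2p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Take $\beta$ from Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:ready}, choose $h\ge1$ so that $(s,h)$-readiness fails with probability at most $\varepsilon/2$, for both signs and both sides. Then choose $h'\ge h$ so that $(s,h')$-readiness fails with probability at most $\delta=\varepsilon\beta/(24d^{h+5})$. Let $Q=(V,E)$ be a connected bipartite $\beta$-sparse $d$-regular graph of girth greater than $\max(g,2h+2h'+5)$. By the girth, these two probability bounds also hold in $Q$.

\emph{Choosing the port.} Let $Z$ be the set of nodes $x$ such that some pair $(x,y)$ is not $(s,h')$-ready for some sign $s$. Then $\mathbb E|Z|\le2d\delta|V|$. Starting from $Z$, repeatedly add any node with at least two neighbors in the current set, and call the result $Z^*$.

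We claim that $|Z^*|\le3|Z|/\beta$. This is clear if $|Z^*|\le3|Z|$. Otherwise $Z$ is nonempty, and at some point the set has $3|Z|$ nodes and spans at least $4|Z|>\frac54\cdot3|Z|$ edges. Then $3|Z|>\beta|V|$, and the claim follows.

A ball of radius $h+3$ has at most $d^{h+4}$ nodes. Averaging over the $|V|/2$ nodes on the prescribed side, we find a node $u$ there with
\[
\Pr[\operatorname{dist}(u,Z^*)\le h+3]\le\frac{2d^{h+4}\,\mathbb E|Z^*|}{|V|}\le\frac{12d^{h+5}\delta}{\beta}=\frac\varepsilon2 .
\]
Fix a neighbor $v$ of $u$. The anchor is $Q-uv$. Distances and readiness continue to refer to $Q$.

Call a profile \emph{good} if $\operatorname{dist}(u,Z^*)>h+3$ and $(u,v)$ is $(s,h)$-ready for both signs $s$. A random profile is good with probability at least $1-3\varepsilon/2$, which suffices because $\varepsilon$ is arbitrary. Under a constant profile every pair is $(s,1)$-ready for both signs, since either a node has sign $s$ or all its neighbors do. Then $Z^*$ is empty and the profile is good. It remains to show that a good profile is programmable.

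\emph{Round 1.} Fix signs $s,s'$. Let $W$ be the set of nodes within distance $h$ of $\{u,v\}$. It induces a tree in $Q$.

As long as some node $x\in W$ has sign $-s$ and at least $r_s(x)$ neighbors of sign $s$ inside the anchor, let it play. It takes sign $s$, so no node plays twice. Since $(u,v)$ is $(s,h)$-ready, induction up the tree shows that $u$ has sign $s$ when this process stops. We pause here.

After the pause, as long as some node $x\notin W$ has sign $-s'$ and at least $r_{s'}(x)$ neighbors of sign $s'$, let it play. Again no node plays twice, and nothing so far depends on the outside neighbors.

Every $x\notin W$ has a neighbor $y$ such that all paths of length at most $h'$ from $x$ that do not begin with $xy$ avoid $W$. Otherwise two paths with different first edges would reach $W$, giving a cycle of length at most $2h'+2h+1$. If also $x\notin Z$, then $(x,y)$ is $(s',h')$-ready. The same induction shows that $x$ has sign $s'$ when the second process stops. In particular, all of $Y=V\setminus(W\cup Z^*)$ has sign $s'$. We finish the round in any order.

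\emph{Later rounds.} A node at distance $h+1$ from $\{u,v\}$ lies in $Y$. It has one neighbor in $W$ and none in $Z^*$. Every other node of $Y$ has no neighbor in $W$ and at most one in $Z^*$. So each node of $Y$ has at least $d-1$ neighbors in $Y$. By~\eqref{eq:follow}, the set $Y$ keeps sign $s'$ during the rest of round 1 and forever after.

In round 2, let the nodes of $W$ play in order of decreasing distance from $\{u,v\}$. Each has $d-1$ neighbors farther away, and these already have sign $s'$ permanently. So all of $W$, including the port, takes sign $s'$ permanently.
\end{proof}

\section{Proof of Lemma~\ref{lem:orient}}\label{app:orient}

\subsection{Steps and rounds}

Suppose that $y_v$ plays, and that $x_v$ has played since the previous play of $y_v$, or since the start if there was none. We say that a step of $v$ \emph{ends} at this moment, and that it \emph{began} at the latest play of $x_v$. The step is computed from the states at its beginning and takes effect at its end. Any other play of $y_v$ changes nothing, except possibly in round 1.

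Fairness gives the following facts. The steps of a node do not overlap, and at most one of them ends in each round. A step ends in the round in which it begins or in the next. Any two consecutive rounds contain a whole step of every node. Finally, a node that has counter $0$ in a round $t\ge2$ cannot next be loud before round $t+K-1$.

Two steps that give away the same edge from opposite ends cannot overlap in time. Each node has counter $0$ throughout such a step, whereas the step that begins later must see the other node loud. So if a step begins after round 1 and gives away an edge, that edge still points away from the giver when the step ends. It follows that from round 4 on:
\begin{enumerate}
\item[(a)] an edge changes direction only when its tail, with counter $0$, gives it away;
\item[(b)] no node becomes a sink, since a giver has a second outgoing edge at the beginning of its step and cannot lose it during the step;
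\item[(c)] all loud nodes are exposed, since the other nodes are never hungry after round 1.
\end{enumerate}

A \emph{loud period} of a node is a maximal time interval during which it is loud. If it starts in round $\alpha$ and ends in round $\omega$, its length is $\omega-\alpha$. We first bound the lengths of loud periods and then the time at which they end.

\subsection{Loud periods are short}

Put $C=2K+10$. Suppose that $v$ is loud throughout rounds $a,\dots,b$, where $a\ge4$ and $b-a\ge2C$. We claim that $v$ has two red neighbors that, throughout rounds $a+C,\dots,b-C$, are loud and have the edge to $v$ as their only outgoing edge.

While $v$ is loud it gives nothing away. If it had two outgoing edges by the end of round $b-2$, it would reset its counter by round $b$. So two red edges point to $v$ throughout rounds $a,\dots,b-2$. Let $e$ be one of them and let $u$ be its tail. The edge $e$ is requested throughout these rounds.

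The node $u$ cannot have two or more outgoing edges throughout eight consecutive rounds of this range. Otherwise it makes four consecutive steps without being hungry. After the first its counter is $0$, and each of the next three gives away a red edge. These three edges are distinct, because an edge that is returned to $u$ comes from a node with counter $0$ and cannot be requested again within the eight rounds. So $e$ is given away, a contradiction.

It follows that $u$ gains no outgoing edge in rounds $a,\dots,b-10$. Such an edge would come from a node with counter $0$, so it would stay unrequested, and hence outgoing, for the next eight rounds. Applying the previous paragraph to rounds $a,\dots,a+7$, we see that $e$ is the only outgoing edge of $u$ throughout rounds $a+8,\dots,b-10$. The node $u$ is hungry during this time. It is loud after at most $2K$ of these rounds and stays loud through round $b-10$. This proves the claim.

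If $b-a\ge2Cj$, we can apply the claim recursively to depth $j$. In round $a+Cj$ we get $2^j$ different directed red walks of length $j$ that end at $v$ and consist of loud nodes. Every edge of such a walk is the only outgoing edge of its tail, so the walks start at different nodes. By (c), these nodes lie in one red-connected set of exposed nodes, and so $2^j\le\lambda$. Hence every loud period has length at most some $L=O(\log\lambda)$.

\subsection{Loud periods end early}

Consider a loud period of $v$ from round $\alpha\ge2K+4$ to round $\omega$. It is preceded by $K$ consecutive steps that raise the counter from $0$ to $K$. The first of them ends by round $\alpha-K+1$. The step before these begins no earlier than round $\alpha-2K\ge4$ and leaves the counter at $0$. So $v$ is not a sink when that step begins, and by (b) it never is one again.

At the beginning of each of the $K$ steps, $v$ therefore has exactly one outgoing edge, and this edge is requested. Since $v$ gives nothing away, it is always the same edge. Let $u$ be its head. Consecutive steps begin at most two rounds apart, whereas $u$ needs at least $K-1$ rounds to become loud again after a reset. So all $K$ steps begin within a single loud period of $u$. Say that it lasts from round $\alpha'$ to round $\omega'$. Then
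\[
\alpha'\le\alpha-K+1\qquad\text{and}\qquad\omega\le\omega'+2 .
\]
For the second inequality, $v$ keeps its edge to $u$ until it resets its counter. This edge is not requested in rounds $\omega'+1$ and $\omega'+2$, so a step in these rounds resets the counter if that has not already happened.

Thus the period of $u$ is longer than that of $v$ by at least $K-3$, and it ends at most two rounds earlier. After at most $L$ repetitions of this argument, we reach a period that starts before round $2K+4$ and hence ends before round $2K+4+L$. Therefore $\omega\le2K+4+3L$.

After that round no node is ever loud, and one round later the orientation no longer changes. It has no sink, since a sink would become loud. So no node is hungry. Within a constant number of further rounds all counters are $0$ and each $x_v$ agrees with $y_v$. This profile is an equilibrium, and it is reached after $O(\log\lambda)$ rounds. \qed

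\end{document}
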